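\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\iid}{\stackrel{\mathrm{iid}}{\sim}}

\begin{document}
\title{Using Bernoulli's Inequality to Find the Size of an Exponential Histogram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exponential histogram counts data in bins whose endpoints are consecutive
powers of some $\rho>1$. \citet{L24} finds the distribution and the asymptotic
quantiles of its size for $n$ i.i.d.\ exponential or Pareto inputs, and shows
that the size has order $\log n$ with Gumbel fluctuations. We give a short,
elementary proof. In the exponential setting, one substitution writes the
distribution function as a finite product. Bernoulli's inequality, applied to
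each factor, then puts every quantile within an explicit distance of a Gumbel
quantile, for every $n\geq2$. The quantile asymptotics, the Gumbel limit, and
the convergence of all moments follow from this one bound. The Pareto setting
obeys a bound of the same form.
\end{abstract}

\section{Introduction}\label{sec:intro}

A system that cannot keep its data can still report their quantiles. It fixes
$\rho>1$ and records how many of its positive inputs $X_1,\ldots,X_n$ land in
each bin $(\rho^{k-1},\rho^k]$, $k\in\mathbb{Z}$. These counts, an
\emph{exponential histogram}, determine each of the order statistics
$X_{(1)}\leq\cdots\leq X_{(n)}$ up to relative error $(\rho-1)/(\rho+1)$
(\citet{MRL19}). The price is one counter for each bin from the first occupied
bin to the last. This paper concerns the distribution of that price.

\subsection{Heavy- and Light-Tailed Data Distributions}

We use the two models of \citet{L24}. The light-tailed $\mathrm{Exp}(\lambda)$
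has $\Pr(X>x)=e^{-\lambda x}$ for $x\geq0$. The heavy-tailed
$\mathrm{Pareto}(\nu,\beta)$ has $\Pr(X>x)=(\nu/x)^\beta$ for $x\geq\nu$. All
three parameters are positive.

We write $F_V$, $f_V$, and $F_V^{-1}$ for the distribution, density, and
quantile functions of $V$, and $\implies$ for convergence in distribution. As
usual, $B$ is the beta function and $\psi=\Gamma'/\Gamma$. Throughout, for
$n\geq2$ and $0<q<1$,
\[
h_n\coloneqq\sum_{k=1}^{n-1}\frac1k\qquad\text{and}\qquad t\coloneqq\log(1/q).
\]

Both models lead to $\mathrm{Gumbel}(0,1)$, the law with quantile function
$-\log t$. Its moments are all finite. Its mean is Euler's constant $\gamma$,
its variance is $\pi^2/6$, and its skewness is $12\sqrt6\,\zeta(3)/\pi^3$. The
standard quantile coupling turns a quantile bound into a limit theorem:

\begin{fact}\label{fact:coupling}
Suppose that $0<c_n\to\infty$ and that
$|F_{V_n}^{-1}(q)-\log(a_n/t)|\leq t/c_n$ for all $n$ and $q$. If
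$b_n\sim a_n$, then $V_n-\log b_n\implies\mathrm{Gumbel}(0,1)$, and all moments
converge.
\end{fact}

\begin{proof}
Let $U$ be uniform on $(0,1)$ and put $T\coloneqq\log(1/U)$. Then
$F_{V_n}^{-1}(U)$ has the law of $V_n$, $T$ is $\mathrm{Exp}(1)$, and $-\log T$
is $\mathrm{Gumbel}(0,1)$. The distance from $F_{V_n}^{-1}(U)-\log b_n$ to
$-\log T$ is at most $T/c_n+|\log(a_n/b_n)|$, which tends to zero in $L^p$ for
each $1\leq p<\infty$.
\end{proof}

\subsection{Our Contributions}

\citet{MRL19} bounds histogram size for light-tailed data. \citet{L24}
determines its law and its quantile asymptotics (Theorem 2.1 there), derives a
Gumbel limit (Proposition 2.3), and gives Pareto analogues (Theorem 2.5 and
Proposition 2.7). We reprove these four results. We do not revisit that paper's
study of accuracy, occupancy, and gaps.

Labo's proof of the exponential law expands an integrand binomially, integrates
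term by term, identifies the alternating sum as a hypergeometric function, and
applies a ${}_2F_1$ identity. It then takes three limits of the beta function
for the quantiles and a fourth for the Gumbel law. The shortest other route we
know uses the independent exponential spacings of \citet{R53}. These give the
exact law as a Laplace transform and, with Slutsky's theorem, the weak limit.
Weak convergence, however, controls neither the quantiles as $q\to1^-$ nor the
moments, so each of these needs an estimate of its own.

Our proof evaluates the integral by one substitution and makes one estimate,
\[
\left|F_{W_n}^{-1}(q)-\log\frac{nh_n}{t}\right|\leq\frac{t}{h_n},
\qquad\text{where }W_n\coloneqq\log\frac{X_{(n)}}{X_{(1)}}.
\]
The estimate holds for all $n$ and $q$, so it serves every limiting regime. We
need no hypergeometric identity, no asymptotics for $B$ or $\Gamma$, no theorem
on spacings, and no separate proof of uniform integrability. In particular, we
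justify the moment asymptotics that \citet{L24} reads off from the weak limit.

Several ingredients are classical. The ratio $X_{(n)}/X_{(1)}$ is the extremal
quotient of \citet{GK50}. For exponential data it is the maximum $F$-ratio of
\citet{H50} with two degrees of freedom; see also \citet{I76} and \citet{WW79}.
We claim no novelty for its exact law, or for conditioning on the minimum, which
is the textbook treatment of a range (\citet{DN03}, \S2.3). \citet{BDV19} uses
quantile couplings like Fact \ref{fact:coupling} systematically in extreme value
theory. Our contribution is the displayed estimate, which we have not seen
elsewhere, and the reduction of all the asymptotics to it.

Section \ref{sec:size} states the size theorems and deduces the Gumbel limits,
section \ref{sec:conclusions} compares the two settings, and Appendix
\ref{sec:proofs} proves the theorems.

\section{Size}\label{sec:size}

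The histogram spans
$\lceil\log_\rho X_{(n)}\rceil-\lceil\log_\rho X_{(1)}\rceil+1$ bins. Following
\citet{L24}, we measure size by
\begin{equation}\label{eq:M}
M_n\coloneqq1+\log_\rho\frac{X_{(n)}}{X_{(1)}}=1+\frac{W_n}{\log\rho},
\end{equation}
which is within one of that count. For $\mu>1$ we put
$r\coloneqq\rho^{\mu-1}$, so that $M_n\leq\mu$ exactly when
$X_{(n)}\leq rX_{(1)}$.

\subsection{The Exponential Setting}

The main theorem is Theorem 2.1 of \citet{L24}, strengthened by the
finite-sample bound (\ref{eq:expBound}).

\begin{theorem}\label{thm:exp}
Let $n\geq2$ and $X_1,\ldots,X_n\iid\mathrm{Exp}(\lambda)$. For $\mu>1$ and
$s\coloneqq n/(r-1)$,
\begin{align}
F_{M_n}(\mu)&=(n-1)B(1+s,n-1)=\prod_{k=1}^{n-1}\left(1+\frac sk\right)^{-1},
\label{eq:expF}\\
f_{M_n}(\mu)&=\frac{nrF_{M_n}(\mu)\log\rho}{(r-1)^2}
\left\{\psi(n+s)-\psi(1+s)\right\}.\label{eq:expf}
\end{align}
For $0<q<1$,
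\begin{equation}\label{eq:expBound}
\left|F_{W_n}^{-1}(q)-\log\frac{nh_n}{t}\right|\leq\frac{t}{h_n}.
\end{equation}
If $n\to\infty$, or $q\to1^-$, or both, then
\begin{equation}\label{eq:expQ}
F_{M_n}^{-1}(q)\sim1+\log_\rho\left(1+\frac{n\log(n-1)}{t}\right)
\sim\log_\rho\frac nt,
\end{equation}
with the middle expression omitted when $n=2$. For each fixed $n\geq2$, the
first equivalence in (\ref{eq:expQ}) is also valid as $q\to0^+$.
\end{theorem}

\begin{proof}
See Appendix \ref{sec:proofs}.
\end{proof}

\begin{remark}
The proviso for $n=2$ is absent from \citet{L24}, but it is necessary. When
$n=2$, the middle expression is identically $1$, whereas (\ref{eq:expF}) gives
$F_{M_2}^{-1}(q)=1+\log_\rho\frac{1+q}{1-q}\to\infty$ as $q\to1^-$.
\end{remark}

The limit law and its moments need no further estimates.

\begin{proposition}\label{prop:exp}
Under $\mathrm{Exp}(\lambda)$ sampling, as $n\to\infty$,
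\[
(M_n-1)\log\rho-\log n-\log\log n\implies\mathrm{Gumbel}(0,1),
\]
and all moments converge. In particular,
\begin{gather*}
\mathbb{E}M_n=1+\frac{\log n+\log\log n+\gamma}{\log\rho}+o(1),\\
\mathrm{Var}(M_n)\to\frac{\pi^2}{6\log^2\rho},\qquad
\mathrm{Skew}(M_n)\to\frac{12\sqrt6\,\zeta(3)}{\pi^3}.
\end{gather*}
\end{proposition}

\begin{proof}
By (\ref{eq:expBound}) and $h_n\sim\log n$, Fact \ref{fact:coupling} applies to
$V_n=W_n$ with $a_n=nh_n$, $b_n=n\log n$, and $c_n=h_n$. Now use (\ref{eq:M}).
\end{proof}

\subsection{The Pareto Setting}

The same plan gives Theorem 2.5 of \citet{L24}, again with a finite-sample
bound.

\begin{theorem}\label{thm:par}
Let $n\geq2$ and $X_1,\ldots,X_n\iid\mathrm{Pareto}(\nu,\beta)$. For $\mu>1$,
\begin{align}
F_{M_n}(\mu)&=(1-r^{-\beta})^{n-1},\label{eq:parF}\\
f_{M_n}(\mu)&=\beta(n-1)(1-r^{-\beta})^{n-2}r^{-\beta}\log\rho.\label{eq:parf}
\end{align}
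For $0<q<1$,
\begin{gather}
\left|\beta F_{W_n}^{-1}(q)-\log\frac{n-1}{t}\right|\leq\frac{t}{n-1},
\label{eq:parBound}\\
F_{M_n}^{-1}(q)=1-\frac1\beta\log_\rho\left(1-q^{1/(n-1)}\right)
\sim\frac1\beta\log_\rho\frac nt.\label{eq:parQ}
\end{gather}
The equivalence is valid if $n\to\infty$, or $q\to1^-$, or both.
\end{theorem}

\begin{proof}
See Appendix \ref{sec:proofs}.
\end{proof}

\begin{proposition}\label{prop:par}
Under $\mathrm{Pareto}(\nu,\beta)$ sampling, as $n\to\infty$,
\[
(M_n-1)\beta\log\rho-\log n\implies\mathrm{Gumbel}(0,1),
\]
and all moments converge. In particular,
\begin{gather*}
\mathbb{E}M_n=1+\frac{\log n+\gamma}{\beta\log\rho}+o(1),\\
\mathrm{Var}(M_n)\to\frac{\pi^2}{6\beta^2\log^2\rho},\qquad
\mathrm{Skew}(M_n)\to\frac{12\sqrt6\,\zeta(3)}{\pi^3}.
\end{gather*}
\end{proposition}

\begin{proof}
By (\ref{eq:parBound}), Fact \ref{fact:coupling} applies to $V_n=\beta W_n$ with
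$a_n=c_n=n-1$ and $b_n=n$. Now use (\ref{eq:M}).
\end{proof}

\section{Conclusions}\label{sec:conclusions}

In both settings, each quantile of the rescaled size is a shifted Gumbel
quantile, up to an error of at most $t/c_n$. For exponential data the shift is
$\log(nh_n)$ and $c_n=h_n$. For Pareto data the shift is $\log(n-1)$ and
$c_n=n-1$. The harmonic number accounts for the $\log\log n$ that appears in
Proposition \ref{prop:exp} but not in Proposition \ref{prop:par}.

The bounds are also tight enough for allocating memory. Take $\rho=1.01/0.99$
and a million exponential inputs. Then (\ref{eq:expBound}) places the $0.99$
quantile of $M_n$ in $[1055.04,\,1055.12]$, while the first-order approximation
$\log_\rho(n/t)$ gives about $921$.

\appendix

\section{Proofs for Section \ref{sec:size}}\label{sec:proofs}

Both proofs use the elementary inequalities
\begin{equation}\label{eq:elem}
u\leq e^u-1\leq ue^u\qquad(u\geq0).
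\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:exp}]
\emph{The law.} Rescaling the data leaves $M_n$ unchanged, so let $\lambda=1$.
Any one of the $n$ values may be the smallest. If it equals $x$, then
$M_n\leq\mu$ requires the other $n-1$ values to lie in $(x,rx]$. Substituting
$v=e^{-(r-1)x}$, so that $e^{-nx}=v^s$, we get
\begin{align*}
F_{M_n}(\mu)&=n\int_0^\infty e^{-x}\left(e^{-x}-e^{-rx}\right)^{n-1}dx\\
&=s\int_0^1v^{s-1}(1-v)^{n-1}\,dv=\frac{\Gamma(1+s)\Gamma(n)}{\Gamma(n+s)}.
\end{align*}
By $\Gamma(z+1)=z\Gamma(z)$, this equals both expressions in (\ref{eq:expF}).
Differentiating its logarithm, with $ds/d\mu=-nr\log\rho/(r-1)^2$, gives
(\ref{eq:expf}).

\emph{The bound.} The product in (\ref{eq:expF}) increases continuously and
strictly from $0$ to $1$ as $\mu$ runs over $(1,\infty)$. Take
$\mu=F_{M_n}^{-1}(q)$, so that $\log r=F_{W_n}^{-1}(q)$ and
$\prod_{k=1}^{n-1}(1+s/k)=e^t$. Bernoulli's inequality and (\ref{eq:elem}) give
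\[
(1+s)^{1/k}\leq1+\frac sk\leq e^{s/k}.
\]
Multiply over $1\leq k\leq n-1$ and raise to the power $1/h_n$. With
$u\coloneqq t/h_n$, the result is $1+s\leq e^u\leq e^s$. Hence
$u\leq s\leq ue^u$, by (\ref{eq:elem}). Since $r/n=1/s+1/n$,
\[
e^{-u}\leq\frac us\leq\frac{ur}{n}=\frac us+\frac un\leq1+u\leq e^u.
\]
Taking logarithms gives $|\log r-\log(n/u)|\leq u$, which is
(\ref{eq:expBound}).

\emph{The limits.} Suppose that $n\to\infty$, or $q\to1^-$, or both. Then $t$
stays bounded and $L\coloneqq\log(n/t)\to\infty$, so $\log n\leq L+O(1)$.
Because $1\leq h_n\leq1+\log n$, (\ref{eq:expBound}) gives
\[
F_{W_n}^{-1}(q)=L+O(\log L).
\]
For $n\geq3$, the bounds $\log2\leq\log(n-1)\leq\log n$ likewise give
\[
\log\left(1+e^L\log(n-1)\right)=L+O(\log L).
\]
So each expression in (\ref{eq:expQ}) is asymptotic to $L/\log\rho$. If instead
$q\to0^+$ with $n\geq2$ fixed, then $s\geq t/h_n\to\infty$, so $r\to1$, and the
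first two expressions in (\ref{eq:expQ}) both tend to $1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:par}]
Condition on which value is smallest and on its being $x$. The other $n-1$
values are then independent, and each is at most $rx$ with probability
$\Pr(X\leq rx\mid X>x)=1-r^{-\beta}$. This does not depend on $x$, which proves
(\ref{eq:parF}). Differentiating gives (\ref{eq:parf}), and inverting gives the
equality in (\ref{eq:parQ}).

At $\mu=F_{M_n}^{-1}(q)$ we have $r^{-\beta}=1-e^{-u}$, where now
$u\coloneqq t/(n-1)$. Dividing (\ref{eq:elem}) by $e^u$ gives
$ue^{-u}\leq r^{-\beta}\leq u$, and taking logarithms gives
(\ref{eq:parBound}). In the stated limits $t$ stays bounded, so
$\beta F_{W_n}^{-1}(q)=\log(n/t)+O(1)$ while $\log(n/t)\to\infty$. This proves
the equivalence in (\ref{eq:parQ}).
\end{proof}

\end{document}
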